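# On Reusing Labels for Adaptively Chosen Record Matching Packages

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An active learner for record matching asks for the precision of many candidate packages, and chooses each one after seeing the earlier answers. Reusing labels across these queries saves human effort, but lets the learner overfit the labeled sample.

We give a polynomial-time precision oracle that answers $T$ adaptively chosen queries over $n$ record pairs within $\pm\epsilon$, with high probability. Its labeling cost is within a polylogarithmic factor of the best possible for the same queries when they are announced in advance and must be answered within $\pm\epsilon/32$. The labels and the package class are arbitrary. We require only that package outputs are listed explicitly and that the learner observes the oracle through its answers alone.

When each package outputs a constant fraction of the pairs, $O(\epsilon^{-2}\log^4(T/\epsilon))$ labels suffice. The best earlier bounds we know that are polylogarithmic in $T$ scale as $\epsilon^{-3}$.

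**Categories and Subject Descriptors:** H.2 [Database Management]: Systems

**General Terms:** Algorithms, Theory

**Keywords:** Record Matching, Active Learning, Sample Reuse, Adaptive Data Analysis

## 1. INTRODUCTION

A *record matching package* is a program that selects the pairs of records it believes to describe the same entity. Its *precision* is the fraction of selected pairs that are true matches. Building a package is iterative. We might try a threshold on name similarity, find that its precision is too low, add a condition on the address, and try again. Each attempt needs a precision estimate, and each estimate needs human labels.

Arasu, Götz and Kaushik [3] made this structure explicit. Their learners for conjunctions, linear classifiers and DNFs access the labels only through a *precision oracle*. To save labels, their oracle fixes one random permutation of the pairs and evaluates every package on its first $k$ output pairs. Overlapping packages then share most of their samples.

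This design raises two questions. The first is validity: the estimate is reliable for a package fixed in advance, but a learner's packages depend on the permutation through the earlier answers. The second is cost: how few distinct labels can any valid oracle use?

**Adaptivity:** Several known remedies ensure validity. The table gives their costs for $T$ queries at accuracy $\epsilon$, when every package outputs a constant fraction of the $n$ candidate pairs. It omits factors polylogarithmic in $n$, $T$ and $1/\epsilon$.

| Method | Labels |
|---|---|
| Fresh sample for each query | $T/\epsilon^2$ |
| Uniform convergence, class of VC dimension $V$ | $V/\epsilon^2$ |
| Noise addition [4, 10] | $\sqrt T/\epsilon^2$ |
| Private multiplicative weights [4, 13] | $1/\epsilon^3$ |
| Queries known in advance | $1/\epsilon^2$ |
| **This paper** | $1/\epsilon^2$ |

Thus adaptivity costs only logarithmic factors. The number of similarity dimensions and the form of the packages do not enter our bound, except through $T$. We do not assume monotonicity of precision.

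Our main tool is a *cascade* of independent samples, each of which corrects the overfitting of the one before it. We prove that each sample makes at most a fifth as many corrections as its predecessor. After logarithmically many levels there is a sample that makes none. The learner learns nothing from that sample, so it certifies all the answers.

**Optimality on every workload:** Packages differ widely in output size and overlap, so a worst-case bound may say little about a particular run. We therefore compare our oracle with the best algorithm that receives the run's entire query sequence in advance and has accuracy $\epsilon/32$. With probability $1-\delta$, our cost is within a factor $O(\log^7(2nT/\delta))$ of that optimum plus one (Theorem 3). The fixed permutation can miss this optimum by a polynomial factor even without adaptivity.

**Roadmap:** Section 2 defines the problem. Section 3 shows how reuse fails and isolates the property that repairs it. Section 4 presents the cascade, and Section 5 builds precision oracles from it. Section 6 discusses related work.

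## 2. PRELIMINARIES

Let $X$ be a set of $n\ge2$ candidate pairs, for example those that survive blocking. Each pair has a fixed, unknown label $y(x)\in\{0,1\}$, where 1 denotes a match. For a vector $v$ and a set $A$, write $v(A)=\sum_{x\in A}v(x)$. The symbol $\|\cdot\|$ denotes the Euclidean norm.

We identify a package with its nonempty output $A\subseteq X$, so that $Prec(A)=y(A)/|A|$. Its recall in the sense of [3] is $|A|$, which needs no labels.

### Basic Problem Formulation

A *learner* submits at most $T$ sets, one at a time, as explicit lists. The oracle knows $T$. It may request labels, and must answer each query before seeing the next.

The learner may be randomized and computationally unbounded, and it may even know $y$. It sees the oracle's answers. It does not see the oracle's random bits or label requests.

*Definition 1.* A run is *$\epsilon$-accurate* if every submitted set $A$ receives an answer within $\epsilon$ of $Prec(A)$. Its *workload* $\mathcal A$ is the sequence of submitted sets. Its *labeling cost* is the number of distinct pairs labeled.

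### Benchmarks

*Definition 2.* An *offline algorithm* for $(\mathcal A,\epsilon)$ is given $\mathcal A$, requests labels adaptively, and outputs an estimate for each set. For every $y$ and every $A\in\mathcal A$, the estimate for $A$ must be within $\epsilon$ of $Prec(A)$ with probability at least $0.9$. Its cost is the maximum over $y$ of its expected labeling cost. Let $\mathrm{OPT}(\mathcal A,\epsilon)$ be the infimum of this cost over all offline algorithms.

*Definition 3.* For $x\in\bigcup\mathcal A$, let $m(x)$ be the size of the smallest set in $\mathcal A$ containing $x$. The *spread* of the workload is
$$S(\mathcal A)=\sum_{x\in\bigcup\mathcal A}\frac1{m(x)}.$$

Suppose $\mathcal A$ is fixed and its sets have size at least $k$. A scheme that labels a uniform $k$-element sample of each set labels $x$ with probability at least $k/m(x)$. However the samples are coordinated, the expected cost is at least $kS(\mathcal A)$. This applies in particular to the fixed permutation.

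## 3. SAMPLE REUSE UNDER ADAPTIVITY

Adaptive queries are known to defeat reused holdout sets [6, 9] and bottom-$k$ sketches [1]. The following simple attack applies to precision estimates.

*Example 1.* Let half of the pairs be matches, and let $k\to\infty$ with $k=o(n)$. The learner queries $X$, and then $X\setminus\{x\}$ for every $x$. Let $G$ contain the pairs whose removal changes the answer.

If the $(k+1)$st pair of the permutation has label $b$, then $G$ consists of those among the first $k$ pairs whose label is not $b$. With probability tending to one, $|G|=(1/2+o(1))k$.

The learner finally queries $X\setminus G$. The oracle replaces $G$ by the next $|G|$ pairs, so a fraction $3/4+o(1)$ of its sample has label $b$. The true fraction is $1/2+o(1)$. Hence no such $k$ suffices for $n+2$ adaptive queries, although $k=O(\epsilon^{-2}\log n)$ suffices for that many fixed queries. □

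We will control overfitting with the following Chernoff-type bound.

**LEMMA 1.** *Let $\xi(z)$ be independent Bernoulli$(\rho)$ variables, let $y(z)\in\{0,1\}$, and put $Y(z)=\xi(z)y(z)/\rho$. Let $f$ be a fixed, finitely supported vector with entries in $[-16,16]$. For every $b>0$, with probability at least $1-2e^{-b}$,*
$$|\langle Y-y,f\rangle|\le \frac{\|f\|^2}{16}+\frac{16b}{\rho}.$$

PROOF. For $|t|\le1$,
$$\mathbb E\,e^{t(\xi(z)-\rho)}\le \exp\big(\rho(e^t-1-t)\big)\le e^{\rho t^2}.$$
Take $t=\pm y(z)f(z)/16$ and multiply over $z$. This gives
$$\mathbb E\exp\big(\pm\rho\langle Y-y,f\rangle/16\big)\le\exp\big(\rho\|f\|^2/256\big).$$
Apply Markov's inequality for each sign. □

### Implications for Precision Oracles

Suppose a sample affects a run only through $B$ bits. A union bound extends Lemma 1, with $b\approx B$, to vectors built during the run.

Applied to a single query, this bound is weak when $B$ is large. We apply it instead to the signed sum of all the queries on which the sample had to be corrected. A potential argument then bounds the number of corrections by a small fraction of $B$. A second sample that supplies those corrections therefore reveals far fewer bits than the first, and the process can be repeated.

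## 4. THE CASCADE ALGORITHM

We first treat a single scale. Queries have size at most $m$, where $m\ge1$, and we want the count $y(A)$ within additive error $\Delta$. If $\Delta\ge m$, we answer 0 and request no labels.

**THEOREM 1.** *Let $0<\Delta<m$, $0<\beta<1$ and $\Lambda=\log(2Tm/(\Delta\beta))$. Consider any learner, as in Section 2, that submits at most $T$ sets of size at most $m$. With probability at least $1-\beta$, algorithm* CASCADE$(m,\Delta,\beta)$ *answers every query $A$ within $\Delta$ of $y(A)$, and requests*
$$O\!\left(\Lambda^4\,\frac{mN}{\Delta^2}+\Lambda\right)$$
*labels, where $N$ is the size of the union of the submitted sets. Its running time is polynomial in $n$, $T$, $m/\Delta$ and $\log(1/\beta)$.*

### 4.1 Description

Let $J$ be the least positive integer with $5^J>512\,TJ^2(m/\Delta)^2$. Set
$$\eta=\frac{\Delta}{2Jm},\qquad u=\eta^2m,\qquad R=T+\left\lceil\frac{32T}{\eta^2}\right\rceil,\qquad \ell=\ln\frac{11RJ}{\beta},\qquad \rho=\frac{256\,\ell}{u}.$$
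Then $J$ and $\ell$ are $O(\Lambda)$, and $\rho=1024J^2\ell m/\Delta^2$. If $\rho\ge1$, we label every queried pair and answer exactly. The cost $N\le\rho N$ satisfies the theorem, so assume $\rho<1$.

Each pair has an unlimited sequence of *copies*, all carrying its label. At any time one copy is *current*, initially the first. Each copy $z$ has independent Bernoulli$(\rho)$ coins $\xi_1(z),\dots,\xi_J(z)$, one per *level*. Define
$$Y_j(z)=\xi_j(z)y(z)/\rho\quad(1\le j\le J),\qquad Y_0=0.$$

Level $j$ keeps a correction vector $g_j$, indexed by copies and initially zero. It trains $g_j$ to imitate $Y_j-Y_{j-1}$ on the queries.

**Algorithm 1** CASCADE: answering a query $A$

Repeat the following *round* until it returns.

1. Let $\hat A$ be the set of current copies of the pairs in $A$.
2. For each copy in $\hat A$ used for the first time, toss its $J$ coins. Request its label if any coin is 1.
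3. Put $a_0=0$ and $a_j=a_{j-1}+g_j(\hat A)$ for $j=1,\dots,J$.
4. Say that level $j$ *objects* if $|Y_j(\hat A)-a_j|>j\eta m$. If no level objects, return $a_J$.
5. Let $j$ be the smallest objecting level, and let $\sigma$ be the sign of $Y_j(\hat A)-a_j$. *Update* level $j$ by setting $g_j\leftarrow g_j+\sigma\eta\mathbf 1_{\hat A}$.
6. *Retire* every $z\in\hat A$ with $|g_j(z)|>15$, making the next copy of its pair current.

After $R$ rounds in total, the algorithm stops and answers any remaining queries with 0.

Entries at retired copies are kept and never change again. Since $\eta\le1$, all entries of all the $g_j$ stay in $[-16,16]$, as Lemma 1 requires. This is the only purpose of the copies.

### 4.2 Analysis of CASCADE

Let $M_j$ denote the number of updates of level $j$ so far, and put $g_{J+1}=0$.

**LEMMA 2.** *With probability at least $1-(8RJ+2T)e^{-\ell}$, both of the following hold.*

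*(a) After every round, for every level $i$ and each $f\in\{g_i,g_{i+1}\}$,*
$$|\langle Y_i-y,f\rangle|\le\frac{\|f\|^2}{16}+\frac{u(M_i+1)}{16}.$$

*(b) If level $J$ is never updated, then $|Y_J(\hat A)-y(A)|\le\eta m/8$ in every round that returns.*

PROOF. Fix a level $i$. Condition on the learner's random bits and on the coins of all other levels, for all copies.

A *script* is a set of round numbers in $\{1,\dots,R\}$, each with a sign. In a *scripted run*, level $i$ objects in exactly the listed rounds, with the listed signs. Everything else follows the algorithm. The queries, current copies and correction vectors of a scripted run do not depend on the coins of level $i$.

Up to any round $r$, the real run coincides with the run whose script lists the real updates of level $i$ up to $r$. Indeed, any other objection of level $i$ occurs when a smaller level also objects, and so has no effect.

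There are at most $R(2R)^M$ choices of a round and a script with $M$ entries. For each choice, apply Lemma 1 with $b=(M+1)\ell$ to the resulting vectors $g_i$ and $g_{i+1}$. Since $16\ell/\rho=u/16$, this yields (a) for level $i$, except with probability
$$\sum_{M\ge0}4R(2R)^Me^{-(M+1)\ell}\le 8Re^{-\ell}.$$
Now sum over the $J$ levels.

For (b), take $i=J$ and the empty script. That run has at most $T$ returning rounds. In each, apply Lemma 1 with $f=\eta\mathbf 1_{\hat A}$ and $b=\ell$. Since $\|f\|^2\le u$, we obtain $\eta|Y_J(\hat A)-y(A)|\le u/8$, with total failure probability at most $2Te^{-\ell}$. If level $J$ is never updated, this scripted run is the real run. □

The next lemma is the core of the argument.

**LEMMA 3.** *Assume Lemma 2(a) holds. After any round, let $N'$ be the number of copies used so far, and define $M_0=64N'/u$. Then for $1\le j\le J$,*
$$6\|g_j\|^2+5uM_j\le uM_{j-1}.\tag{1}$$

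PROOF. Consider the potential
$$F_j(g)=\langle Y_j-Y_{j-1},g\rangle-\tfrac12\|g\|^2.$$
When level $j$ is updated, we have
$$\sigma\big(Y_j(\hat A)-a_j\big)>j\eta m,\qquad |Y_{j-1}(\hat A)-a_{j-1}|\le(j-1)\eta m.$$
The second inequality holds because $j$ is the smallest objecting level, and it is trivial for $j=1$. Subtracting gives
$$\sigma\big(Y_j(\hat A)-Y_{j-1}(\hat A)-g_j(\hat A)\big)>\eta m.$$
The update therefore increases $F_j(g_j)$ by more than $\eta\cdot\eta m-\eta^2|\hat A|/2\ge u/2$. Since $F_j(0)=0$,
$$\tfrac12uM_j+\tfrac12\|g_j\|^2\le\langle Y_j-Y_{j-1},g_j\rangle.\tag{2}$$

If $M_j=0$, then $g_j=0$ and (1) is trivial. Suppose $M_j\ge1$. We claim that
$$\langle Y_j-Y_{j-1},g_j\rangle\le\frac{\|g_j\|^2}{8}+\frac{u}{16}(3M_j+M_{j-1}).\tag{3}$$

For $j\ge2$, write $Y_j-Y_{j-1}=(Y_j-y)-(Y_{j-1}-y)$. Apply Lemma 2(a) at levels $j$ and $j-1$, and use $M_j+2\le3M_j$.

For $j=1$, apply Lemma 2(a) at level 1. The vector $g_1$ is supported on used copies, and $|t|\le t^2/16+4$ for all real $t$. Hence
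$$\langle y,g_1\rangle\le\frac{\|g_1\|^2}{16}+4N'=\frac{\|g_1\|^2}{16}+\frac{uM_0}{16},$$
and (3) follows again.

Combining (2) and (3) and multiplying by 16 gives (1). □

PROOF OF THEOREM 1. Assume the event of Lemma 2. Summing (1) over all levels gives, after every round,
$$6\sum_{j=1}^J\|g_j\|^2+4u\sum_{j=1}^JM_j\le64N'.\tag{4}$$

*Copies.* Each retired copy contributes more than $225$ to $\sum_j\|g_j\|^2$. By (4), at most $N'/2$ copies are retired. Every other used copy is the current copy of a queried pair, so $N'\le2N$.

*Rounds.* Since $N\le Tm$, (4) bounds the number of updates by $32N/u\le32T/\eta^2$. Each round either updates or returns. Hence all queries are answered within $R$ rounds. A round takes $O(Jn)$ operations, which gives the time bound.

*Accuracy.* By (1), $M_j\le M_{j-1}/5$. Thus
$$M_J\le\frac{64N'}{5^Ju}\le\frac{128T}{5^J\eta^2}<1$$
by the choice of $J$. Level $J$ is therefore never updated, and Lemma 2(b) applies. Every answer satisfies
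$$|a_J-y(A)|\le J\eta m+\eta m/8\le\Delta.$$

*Labels.* In the order they are tossed, the coins form an independent Bernoulli$(\rho)$ sequence. Let $H_k$ count the ones among the first $k$ coins. The process $\exp(H_k-2\rho k)$ is a nonnegative supermartingale. By Ville's inequality, $H_k\le2\rho k+\ell$ for all $k$, except with probability $e^{-\ell}$. We toss $JN'\le2JN$ coins, so the labeling cost is at most
$$4\rho JN+\ell=4096\,J^3\ell\,\frac{mN}{\Delta^2}+\ell.$$

The total failure probability is at most $(8RJ+2T+1)e^{-\ell}\le\beta$. □

## 5. COMPUTING PRECISION

Our oracles run several instances of CASCADE with independent coins. From the viewpoint of one instance, the learner and the rest of the oracle together form a learner that sees only that instance's answers. Theorem 1 therefore applies to each instance.

### 5.1 Grouping Packages by Recall

**THEOREM 2.** *Let $\epsilon,\delta\in(0,1)$. There is a polynomial-time oracle such that, for every learner as in Section 2, with probability at least $1-\delta$ the run is $\epsilon$-accurate and has labeling cost*
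$$O\!\left(\frac{S(\mathcal A)}{\epsilon^2}\log^4\frac{2T}{\epsilon\delta}\right).$$

PROOF. Send a query with $2^i\le|A|<2^{i+1}$ to an instance CASCADE$(2^{i+1},\epsilon2^i,\delta/T)$, created when first needed, and divide the answer by $|A|$. At most $T$ instances are created, each with fresh coins. All succeed with probability at least $1-\delta$, and the run is then $\epsilon$-accurate.

Let $N_i$ be the size of the union of the sets in group $i$. A nonempty group has $N_i\ge2^i$, so the additive term in Theorem 1 is absorbed. The group costs $O\big(\epsilon^{-2}2^{-i}N_i\log^4(2T/(\epsilon\delta))\big)$.

A pair $x$ appears only in groups with $2^{i+1}>m(x)$. Therefore $\sum_i2^{-i}N_i\le4S(\mathcal A)$. □

Up to logarithms, this is what the fixed permutation with $k=\epsilon^{-2}$ already pays on a fixed workload. Two consequences are worth stating.

- If every queried package outputs at least $r$ pairs, then $S(\mathcal A)\le n/r$. This holds for conjunctions, linear classifiers, DNFs and any other class. Every package that receives an answer of at least $\tau+\epsilon$ has true precision at least $\tau$.
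- A classifier with output $A$ makes $|A|+y(X)-2y(A)$ errors. Use Theorem 1 with $m=n$ and $\Delta=\epsilon n/3$. The error rates on $X$ of $T$ adaptively chosen classifiers can then all be estimated within $\epsilon$ from $O(\epsilon^{-2}\log^4(2T/(\epsilon\delta)))$ labels.

### 5.2 Choosing Sampling Rates Online

Uniform sampling within each package can be wasteful.

*Example 2.* Let $T$ large packages share a common core. Let each also have a private part forming a fraction $\epsilon/64$ of its output. Estimating the precision of the core within $\epsilon/64$ answers every query within $\epsilon/32$, so $\mathrm{OPT}(\mathcal A,\epsilon/32)=O(\epsilon^{-2})$. But $S(\mathcal A)\ge\epsilon T/64$. The fixed permutation with $k\approx\epsilon^{-2}$ uses $\Omega(T/\epsilon)$ labels in expectation. □

Our main result removes this waste on every workload.

**THEOREM 3.** *Let $\epsilon,\delta\in(0,1)$. Algorithm 2 runs in polynomial time. For every learner as in Section 2, with probability at least $1-\delta$ the run is $\epsilon$-accurate and has labeling cost*
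$$O\!\left(\log^7\frac{2nT}{\delta}\right)\cdot\big(1+\mathrm{OPT}(\mathcal A,\epsilon/32)\big),$$
*where $\mathcal A$ is the workload that the run actually produces.*

Let $K=\lceil\log_2n\rceil$. Each pair has a *rate* $p_x\in\{2^{-K},\dots,1/2,1\}$, initially $2^{-K}$. For a query $A$, put
$$D=\epsilon|A|,\qquad B_p=\{x\in A:p_x\le p\},$$
where $B_p$ always refers to the current rates. A rate $p<1$ is *deficient* if $|B_p|>\max(D,pD^2)$. Informally, $B_p$ is then too large to ignore and is sampled too thinly to count.

**Algorithm 2** Answering a precision query $A$

1. If some rate is deficient, take the largest such $p$ and *raise* $p_x$ to $2p$ for all $x\in B_p$.
2. Let $I=B_p$ for the largest rate $p<1$ with $|B_p|\le D$. If there is none, let $I=\emptyset$.
3. For each rate $p$, let $A_p=\{x\in A\setminus I:p_x=p\}$. Label all of $A_1$.
4. Let $i=\lfloor\log_2|A|\rfloor$ and $D_i=\epsilon2^i$. For each $p<1$ with $A_p\neq\emptyset$, obtain an answer $c_p$ for $A_p$ from the instance indexed by $(p,i)$, which is
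$$\text{CASCADE}\left(4pD_i^2,\ \frac{D_i}{2K},\ \frac{\delta}{K(K+1)}\right).$$
5. Return $\big(|I|/2+y(A_1)+\sum_pc_p\big)/|A|$.

### Analysis of Algorithm 2

We show that every raise is justified by labels that any offline algorithm must request. Put $\gamma=10^{-4}$.

**LEMMA 4.** *Fix an offline algorithm for $(\mathcal A,\epsilon/32)$. Let $q_x$ be the probability that it requests $x$ when $y$ is uniformly random. Let $A\in\mathcal A$, $D=\epsilon|A|$ and $0<p\le1/2$. If $B\subseteq A$ and $|B|>\max(D,pD^2)$, then at least half of the pairs in $B$ have $q_x>\gamma p$.*

PROOF. Suppose not. Then $C=\{x\in B:q_x\le\gamma p\}$ has size $b>\max(D,pD^2)/2$. Put $E=D/32$, so that $E<b/16$.

Let $W$ be $|A|$ times the estimate for $A$, minus $y(A\setminus C)$. For every labeling, $|W-y(C)|\le E$ with probability at least $0.9$.

*Case 1: $b<6400$.* Draw the labels outside $C$ uniformly. The event that no pair of $C$ is requested does not depend on the labels in $C$. It has probability at least $1-\gamma pb\ge0.68$.

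On this event, $W$ is the same whether $C$ is labeled all 0 or all 1. Since $b>2E$, it is wrong in at least one of the two cases. The two failure probabilities thus sum to at least $0.68$, although each is at most $0.1$. This is a contradiction.

*Case 2: $b\ge6400$.* Put $s=3E+5\sqrt b$ and $h=s/b$. Then $h\le3/16+1/16=1/4$. Let $P_0$ be the uniform distribution on labelings. Let $P_1$ be the same, except that the labels in $C$ are independent with mean $1/2+h$.

The means of $y(C)$ under $P_0$ and $P_1$ differ by $s$. Under either distribution, Chebyshev's inequality puts $y(C)$ within $2\sqrt b$ of its mean with probability at least $15/16$. Since $s/2>E+2\sqrt b$, comparing $W$ with $(b+s)/2$ identifies the distribution with error at most $0.1+1/16$. The two laws of $W$ are therefore at total variation distance at least $0.675$.

However, $W$ is determined by the algorithm's random bits, the labels outside $C$, and the requested labels in $C$. For $h\le1/4$, the relative entropy of Bernoulli$(1/2)$ with respect to Bernoulli$(1/2+h)$ is $-\frac12\ln(1-4h^2)\le3h^2$. By the chain rule, the relative entropy between the two laws of $W$ is at most
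$$3h^2\sum_{x\in C}q_x\le\frac{3\gamma ps^2}{b}\le3\gamma\left(\frac{18pE^2}{b}+50p\right)\le3\gamma\left(\frac{36}{1024}+25\right)<0.01.$$
Pinsker's inequality bounds their distance by less than $0.1$, a contradiction. □

**LEMMA 5.** *For every workload $\mathcal A$, the final rates of Algorithm 2 satisfy*
$$\sum_xp_x\le1+(8/\gamma)\,\mathrm{OPT}(\mathcal A,\epsilon/32).$$

PROOF. The rates are a deterministic function of $\mathcal A$, and their initial sum is at most 1. Fix any offline algorithm for $(\mathcal A,\epsilon/32)$, with $q_x$ as in Lemma 4.

A raise at rate $p$ adds at most $2p|B_p|$ to the sum. By Lemma 4, we can pay for it by charging $4p$ to every $x\in B_p$ with $q_x>\gamma p$.

A pair is charged at most once for each $p$, because its rate exceeds $p$ afterwards. It is charged only for powers of two $p<q_x/\gamma$. Its total charge is thus at most $8q_x/\gamma$. Finally, $\sum_xq_x$ is at most the cost of the offline algorithm. □

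PROOF OF THEOREM 3. A raise at the largest deficient rate $p$ empties $B_{p'}$ for $p'\le p$ and leaves $B_{p'}$ unchanged for $p'\ge2p$. Hence no rate is deficient after Step 1.

Suppose $p<1$ and $A_p\ne\emptyset$. By the choice of $I$, we have $|B_p|>D$. Since $p$ is not deficient,
$$1\le|A_p|\le|B_p|\le pD^2\le4pD_i^2.$$
Every call in Step 4 therefore respects the size bound of its instance.

There are at most $K(K+1)$ instances, and each receives at most $T$ queries. All succeed with probability at least $1-\delta$. The numerator in Step 5 then differs from $y(A)$ by at most
$$\frac{|I|}{2}+K\cdot\frac{D_i}{2K}\le D,$$
so the run is $\epsilon$-accurate.

Put $L=\log(2nT/\delta)$. Instance $(p,i)$ has $m/\Delta=8KpD_i\le8Kn$. Thus it runs in polynomial time and has $\Lambda=O(L)$. It also has $m/\Delta^2=16K^2p$. If $N_{p,i}$ distinct pairs are sent to it, its cost is $O(L^6pN_{p,i}+L)$.

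A pair is sent only to instances whose rate $p$ is at most its final rate. For each $i$, this gives $\sum_ppN_{p,i}\le2\sum_xp_x$. Over the whole run, Step 3 labels at most $\sum_xp_x$ distinct pairs. The total cost is therefore $O(L^7\sum_xp_x+L^3)$, and Lemma 5 completes the proof. □

## 6. RELATED WORK

Earlier work falls into three groups: learning under precision constraints, coordinated sampling, and adaptive data analysis.

The oracle formulation and the reuse scheme studied here come from [3]. Bellare et al. [5] reduce precision-constrained matching to active learning with 0-1 loss. Jain and Jamieson [15] give active algorithms for false-discovery control, with confidence intervals that depend on local VC dimensions. Tao [21] bounds the labels needed for monotone classification in terms of dominance width. Price and Zhou [18] compete with the best agnostic active learner, up to a logarithm of the class size and constant factors in error. These works design particular learners. We design an oracle that any learner can call, and measure it against that learner's own queries.

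Coordinating samples through shared random numbers goes back to survey sampling [7]. Ahmadian and Cohen [1] study adaptive attacks on the resulting sketches. Our raising rule follows the general pattern of online covering algorithms [2], and Lemma 4 is a standard change-of-measure argument.

The closest work is in adaptive data analysis, initiated by Dwork et al. [10] and Hardt and Ullman [14]. Bassily et al. [4] prove the $\sqrt T/\epsilon^2$ and $1/\epsilon^3$ bounds of Section 1 for general statistical queries. For the easier task of tracking only the best classifier so far, the Ladder [6] uses about $\epsilon^{-3}$ samples, and Hardt's randomized version [12] uses about $\epsilon^{-2.5}$.

Those results treat an unknown population. In that model, $\Omega(\sqrt T)$ samples are necessary over sufficiently large domains [20]. Lyu and Talwar [16] show that the exponent in $\epsilon^{-3}$ is necessary there for mechanisms that are accurate on both the sample and the population. Our results do not conflict with these lower bounds, because our oracle knows the candidate pairs and lacks only their labels. It uses this knowledge when it computes $g_j(\hat A)$ exactly.

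Several ingredients of the cascade are known. Answering from a hypothesis and consulting the data only to correct it is the approach of [11, 13, 19], and our additive update is the one used in [11, 17]. The union bound over scripts is the description-length argument of [6, 9]. The principle that few leaked bits can bias only few directions resembles Chang's lemma [8]. To our knowledge, what is new is training each hypothesis on the difference between consecutive samples, the resulting geometric decay in Lemma 3, and the workload-by-workload guarantee.

## 7. CONCLUSION

Labels can be reused safely across adaptively chosen record matching packages, provided that outputs are explicit and the learner sees only the oracle's answers. Up to polylogarithmic factors and a constant factor in accuracy, the cost is that of the best algorithm that knows the packages in advance. No assumption on the labels or the package class is needed.

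The guarantee concerns the cost of answering a learner's queries, and does not say that the learner chose them well. Our constants are large, and we have not evaluated the oracle experimentally. The exact logarithmic price of adaptivity remains open.
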